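\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\out}[1]{\lVert #1\rVert_{\mathrm{out}}}
\newcommand{\pL}{\mathsf{L}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pA}{\mathsf{A}}

\title{Optimal hyper-$V$ uniform ergodicity under multi-step drift and minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case convergence of a Markov process that satisfies a uniform drift condition at one lag $\ell$ and a local minorization condition at another lag $m$. Time may be discrete or continuous, and the minorization may be weakened to a pairwise overlap. These conditions are necessary and sufficient for hyper-$V$ uniform ergodicity. The minimax total variation distance at every time solves an explicit linear recursion, which for $\ell=m=1$ gives the theorem of Brown and Khare. For unequal lags, the time constant improves on their theorem applied to a skeleton chain by a factor that can be arbitrarily large. In discrete time we also find minimax bounds in weighted norms, which improve theirs already for $\ell=m=1$. Finally, we show that the total variation bound cannot be lowered for two-variable Gibbs samplers.
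\end{abstract}

\section{Introduction}

For a uniformly ergodic Markov chain, one burn-in length serves every initial state. Brown and Khare \cite{BK} recently showed how to obtain this guarantee, for unbounded as well as bounded test functions, from a uniform drift condition $PV\le K$ and a minorization $P(x,\cdot)\ge\alpha\nu$ on $\{V\le rK\}$ with $r>1$. They call the conclusion \emph{hyper-$V$ uniform ergodicity}, and they prove that their total variation bound is minimax under these assumptions.

Both assumptions concern a single step, and together they force $P^2$ to satisfy a global minorization. They therefore exclude every chain that needs three or more steps to return from far away. Moreover, returning to the center of the space and coupling within it are different mechanisms, which often act on different time scales. One can apply a single-step theorem to a skeleton chain that runs on the slower scale, but this discards the information on the faster one.

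In this work, the drift condition holds at a lag $\ell$ and the local condition at an unrelated lag $m$. Every hyper-$V$ uniformly ergodic process satisfies such a pair of conditions (Proposition~\ref{prop:iff}). For all values of the parameters we find the smallest total variation bound $\rho_t$ that they imply (Theorems~\ref{thm:main} and~\ref{thm:minimax}). With $\gamma=1-1/r$, its time constant is
\begin{equation}\label{eq:tau}
\tau=\int_0^\infty\rho_t\,dt=\frac{\ell}{\gamma}+\frac{m}{\alpha}+\frac{(1-\alpha\vee\gamma)(\ell\wedge m)}{\alpha\gamma}.
\end{equation}
Thus the large factor $1/(\alpha\gamma)$ multiplies only the shorter lag, whereas on the skeleton it multiplies the longer one. We also treat the weighted bound, whose optimality is not addressed in \cite{BK}. The bound given there is generally not optimal even for $\ell=m=1$, and Propositions~\ref{prop:affine} and~\ref{prop:concave} give exact replacements.

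Qualitative multi-step conditions for uniform ergodicity are classical \cite[Chapter~16]{MT}. Quantitative upper bounds under geometric drift and multi-step minorization are due to Rosenthal \cite{Ros}, to Roberts and Rosenthal \cite{RR96} in continuous time, and to Jerison \cite{Jer} for reversible chains with nonnegative spectrum. Mao and Wang \cite{MW} bound uniform rates through hitting times and $L^2$ rates. The best possible bounds are studied for single-step conditions by Qin and Hobert \cite{QH} and in \cite{BK}. We know of no earlier exact result for unequal lags.

Section~\ref{sec:general} proves the convergence bounds, and Section~\ref{sec:optimal} proves their optimality. Section~\ref{sec:examples} gives two examples with separate time scales. Section~\ref{sec:gibbs} concerns Gibbs samplers, and Section~\ref{sec:summary} lists what remains open.

\section{General result on hyper-$V$ uniform ergodicity with two lags}\label{sec:general}

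Let $\T$ be $\{0,1,2,\dots\}$ or $[0,\infty)$. Let $(P^t)_{t\in\T}$ be Markov kernels on a measurable space $\X$, with $P^0$ the identity and $P^{s+t}=P^sP^t$. Call a finite signed measure $\sigma=\sigma^+-\sigma^-$ \emph{centered} if $\sigma(\X)=0$. For centered $\sigma$ and measurable $W\ge0$, write
\[
\tv{\sigma}=\sup_A|\sigma(A)|=\sigma^+(\X)=\sigma^-(\X),
\qquad
\norm{\sigma}_W=\sigma^+(W)+\sigma^-(W).
\]
We say that $(P^t)$ is hyper-$V$ uniformly ergodic if it has an invariant probability measure $\Pi$ with $\Pi(V)<\infty$ and $\sup_x\norm{P^t(x,\cdot)-\Pi}_{1+V}\to0$.

Given $\ell,m>0$, $\gamma\in(0,1)$ and $\alpha\in(0,1]$, put
\[
k=\ell\wedge m,\qquad q=1-\alpha\vee\gamma,\qquad a=(\alpha-\gamma)_+,\qquad b=(\gamma-\alpha)_+ ,
\]
so that $q+a=1-\gamma$ and $q+b=1-\alpha$. Define $\rho_t=1$ for $0\le t<\ell+m$, and for real $t\ge\ell+m$ define
\begin{equation}\label{eq:rho}
\rho_t=q\,\rho_{t-k}+a\,\rho_{t-\ell}+b\,\rho_{t-m}+(\alpha\wedge\gamma)\,q\,\rho_{t-\ell-m}.
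\end{equation}
The coefficients are nonnegative and sum to $1-\alpha\gamma$. Throughout, induction on $t$ means induction over successive intervals of length $k$. Such an induction shows that $\rho_t$ is positive, nonincreasing in $t$, and continuous in $(\alpha,\gamma)$. The recursion is unchanged when $(\gamma,\ell)$ and $(\alpha,m)$ are exchanged.

\begin{theorem}[Hyper-$V$ uniform ergodicity with two lags]\label{thm:main}
Let $V:\X\to[0,\infty)$ be measurable, and let $\ell,m\in\T$ be positive. Suppose that:
\begin{enumerate}
\item For some $K\in(0,\infty)$,
\begin{equation}\label{eq:drift}
P^\ell V(x)\le K\qquad\text{for all }x\in\X.
\end{equation}
\item For some $r>1$ and $\alpha\in(0,1]$, with $C=\{V\le rK\}$,
\begin{equation}\label{eq:overlap}
\tv{P^m(x,\cdot)-P^m(y,\cdot)}\le1-\alpha\qquad\text{for all }x,y\in C.
\end{equation}
\end{enumerate}
Put $\gamma=1-1/r$, and let $c:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Then there is a unique invariant probability measure $\Pi$, and $\Pi(V)\le K$. For all probability measures $\mu,\mu'$, in particular for $\mu=\delta_x$ and $\mu'=\Pi$, and all $t\in\T$,
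\begin{align}
\tv{\mu P^t-\mu'P^t}&\le\rho_t,\label{eq:tvbound}\\
\norm{\mu P^t-\mu'P^t}_{c(V)}&\le2\rho_t\,c\!\left(K\rho_{t-\ell}/\rho_t\right)\le2c(K)\rho_{t-\ell}\qquad\text{if }t\ge\ell.\label{eq:wbound}
\end{align}
\end{theorem}

\begin{proof}
For centered $\sigma$, define the seminorm
\[
\out{\sigma}=\sup_{A\subseteq C^c}|\sigma(A)|=\sigma^+(C^c)\vee\sigma^-(C^c).
\]
Let $s=\sigma^+(C)\wedge\sigma^-(C)$, and put
\[
\sigma'=s\left(\frac{\sigma^+(\cdot\cap C)}{\sigma^+(C)}-\frac{\sigma^-(\cdot\cap C)}{\sigma^-(C)}\right),\qquad \sigma''=\sigma-\sigma',
\]
with $\sigma'=0$ if $s=0$. Both measures are centered, and $\sigma'$ is concentrated on $C$. Passing from $\sigma$ to $\sigma''$ removes mass $s$ from each of $\sigma^\pm$, so
\begin{equation}\label{eq:split}
\tv{\sigma'}=\tv{\sigma}-\out{\sigma},\qquad\tv{\sigma''}=\out{\sigma}.
\end{equation}

We always have $\out{\sigma P^t}\le\tv{\sigma P^t}\le\tv{\sigma}$. For $t\ge\ell$ we have $P^tV=P^{t-\ell}P^\ell V\le K$. Markov's inequality then gives $0\le P^t(x,A)\le1-\gamma$ for all $x$ and all $A\subseteq C^c$. Hence
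\begin{equation}\label{eq:D}
\out{\sigma P^t}\le(1-\gamma)\tv{\sigma},\qquad t\ge\ell.
\end{equation}
Integrating $P^m(x,A)-P^m(y,A)$ against $\sigma^+(dx)\sigma^-(dy)$ and using \eqref{eq:overlap} gives
\begin{equation}\label{eq:M}
\tv{\sigma P^t}\le(1-\alpha)\tv{\sigma},\qquad t\ge m,\quad\sigma\text{ concentrated on }C.
\end{equation}
Once both lags have passed, we may use the better of the two estimates:
\begin{equation}\label{eq:DM}
\out{\sigma P^t}\le q\tv{\sigma},\qquad t\ge\ell\vee m,\quad\sigma\text{ concentrated on }C.
\end{equation}
We now show that $\tv{\sigma P^t}\le\rho_t\tv{\sigma}$ for every centered $\sigma$.

\emph{Case $\ell\le m$.} Let $f(t)$ be the supremum of $\tv{\sigma P^t}$ over centered $\sigma$ with $\tv{\sigma}\le1$. Let $g(t)$ be the same supremum restricted to $\sigma$ concentrated on $C$. Then $0\le g\le f\le1$. By \eqref{eq:split}, every centered $\zeta$ satisfies
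\[
\tv{\zeta P^t}\le g(t)\tv{\zeta}+[f(t)-g(t)]\out{\zeta}.
\]
Apply this first to $\zeta=\sigma P^\ell$, using \eqref{eq:D}. Apply it next to $\zeta=\sigma P^m$ with $\sigma$ concentrated on $C$, using \eqref{eq:M} and \eqref{eq:DM}. For all $t\in\T$ we obtain
\begin{equation}\label{eq:system}
f(t+\ell)\le(1-\gamma)f(t)+\gamma g(t),\qquad g(t+m)\le qf(t)+bg(t).
\end{equation}
Let $(F,G)$ solve \eqref{eq:system} with equality, with $F=1$ on $[0,\ell)$ and $G=1$ on $[0,m)$. Induction gives $f\le F$ and $g\le G$, and also $F=1$ on $[0,\ell+m)$. Substituting $\gamma G(t)=F(t+\ell)-(1-\gamma)F(t)$, we find
\begin{align*}
F(t+\ell+m)&=(1-\gamma)F(t+m)+\gamma qF(t)+b\gamma G(t)\\
&=(q+a)F(t+m)+bF(t+\ell)+[\gamma q-b(1-\gamma)]F(t).
\end{align*}
The last coefficient equals $(\alpha\wedge\gamma)q$. Since $k=\ell$, this is \eqref{eq:rho}, and so $f(t)\le F(t)=\rho_t$.

\emph{Case $\ell>m$.} Now \eqref{eq:DM} is not available at time $m$, so we follow a single measure forward in time. Fix a centered $\sigma$ with $\tv{\sigma}\le1$, and redefine $f(t)=\tv{\sigma P^t}$ and $g(t)=\out{\sigma P^t}$. Both lie in $[0,1]$. Split $\sigma P^t$ as in \eqref{eq:split}. Apply $P^m$ to the two parts and use \eqref{eq:M}, or apply $P^\ell$ and use \eqref{eq:DM} and \eqref{eq:D}. This gives, respectively,
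\begin{align*}
f(t+m)&\le(1-\alpha)[f(t)-g(t)]+g(t)=(1-\alpha)f(t)+\alpha g(t),\\
g(t+\ell)&\le q[f(t)-g(t)]+(1-\gamma)g(t)=qf(t)+ag(t).
\end{align*}
This is \eqref{eq:system} with $(\gamma,\ell)$ and $(\alpha,m)$ exchanged. The same comparison and the symmetry of \eqref{eq:rho} give $f(t)\le\rho_t$.

This proves \eqref{eq:tvbound}. Since $\rho_{\ell+m}=1-\alpha\gamma$, the kernel $P^{\ell+m}$ is a strict contraction of the complete space of probability measures under total variation. Let $\Pi$ be its unique fixed point. Each $\Pi P^t$ is also a fixed point, so $\Pi$ is the unique invariant probability measure. Moreover $\Pi(V)=\Pi(P^\ell V)\le K$.

For the weighted bound, let $u,w>0$. We claim that for centered $\zeta$,
\begin{equation}\label{eq:jensen}
\tv{\zeta}\le u,\quad\zeta^\pm(V)\le w\qquad\Longrightarrow\qquad\norm{\zeta}_{c(V)}\le2u\,c(w/u).
\end{equation}
Indeed, a supporting line $c_0+c_1v\ge c(v)$ at $v=w/u$ has $c_0,c_1\ge0$. Therefore $\zeta^\pm(c(V))\le c_0u+c_1w=u\,c(w/u)$.

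Let $\sigma_t=\mu P^t-\mu'P^t$. By minimality of the Jordan decomposition, $\sigma_t^\pm\le\sigma_{t-\ell}^\pm P^\ell$, so $\sigma_t^\pm(V)\le K\rho_{t-\ell}$. Now \eqref{eq:jensen} gives the first inequality in \eqref{eq:wbound}. The second holds because $\rho_t\le\rho_{t-\ell}$ and $c(v)/v$ is nonincreasing.
\end{proof}

Condition \eqref{eq:overlap} says that $C$ is pseudo-small in the sense of Roberts and Rosenthal \cite{RR01}. It follows from the local minorization
\begin{equation}\label{eq:minor}
P^m(x,\cdot)\ge\alpha\nu(\cdot)\qquad\text{for all }x\in C,
\end{equation}
where $\nu$ is a probability measure. The case $\ell\le m$ of the proof adapts the two-dimensional recursion in \cite[Theorem~3.1]{BK}. The case $\ell>m$ is closer to an argument of Ca\~nizo and Mischler \cite[Section~3]{CM}, who track the total variation norm and a weighted norm of one signed measure.

\begin{corollary}[Explicit rate]\label{cor:rate}
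Let $\lambda$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:lambda}
q\lambda^{-k}+a\lambda^{-\ell}+b\lambda^{-m}+(\alpha\wedge\gamma)q\lambda^{-\ell-m}=1 .
\end{equation}
Then $\lambda^t\le\rho_t\le\lambda^{t-\ell-m}$ for all $t\ge0$. The identity \eqref{eq:tau} holds, and $\rho_t\le e^{-(t-\ell-m)/\tau}$.
\end{corollary}

\begin{proof}
On $(0,1]$, the left side of \eqref{eq:lambda} decreases strictly from $\infty$ to $1-\alpha\gamma$. So $\lambda$ exists, is unique, and is continuous in $(\alpha,\gamma)$. The function $\lambda^t$ solves \eqref{eq:rho}. The two-sided bound holds on $[0,\ell+m)$, and hence everywhere by induction.

For $0\le s\le\ell+m$ we have $\int_{\ell+m}^\infty\rho_{t-s}\,dt=\tau-\ell-m+s$. Integrating \eqref{eq:rho} therefore gives
\[
\alpha\gamma(\tau-\ell-m)=qk+a\ell+bm+(\alpha\wedge\gamma-\alpha\gamma)(\ell+m).
\]
Thus $\alpha\gamma\tau=qk+\alpha\ell+\gamma m$, which is \eqref{eq:tau}. Integrating $\lambda^t\le\rho_t$ gives $\lambda\le e^{-1/\tau}$. This proves the last bound for $t\ge\ell+m$, and it is trivial for smaller $t$.
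\end{proof}

We now compare these bounds with the single-step theory. For $\ell=m=1$, \eqref{eq:rho} reads
\[
\rho_t=(1-\alpha\wedge\gamma)\rho_{t-1}+(\alpha\wedge\gamma)(1-\alpha\vee\gamma)\rho_{t-2},\qquad\rho_0=\rho_1=1 .
\]
This is the sequence in \cite[Theorem~3.1]{BK}, so Theorem~\ref{thm:main} contains that result.

For general lags, \eqref{eq:drift} and \eqref{eq:minor} imply the single-step conditions for the skeleton $P^{\ell\vee m}$. The bound of \cite{BK} for that skeleton has time constant
\[
\tau_{\mathrm{skel}}=\frac{(\ell\vee m)(1+\alpha\wedge\gamma)}{\alpha\gamma}.
\]
Since their bound is minimax, no other single-step theorem, such as that of Hairer and Mattingly \cite{HM}, does better on the skeleton from the same constants. When $m\le\ell$ and $\alpha\le\gamma$, however, \eqref{eq:tau} equals $\ell/\gamma+m/(\alpha\gamma)$, so $\tau_{\mathrm{skel}}/\tau\to\ell/m$ as $\alpha\to0$. For instance, $r=2$, $\alpha=10^{-3}$, $\ell=100$ and $m=1$ give $\tau=2200$ and $\tau_{\mathrm{skel}}=200200$.

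The next elementary observation shows that the new assumptions lose no generality. Write $d_t=\sup_{x,y}\tv{P^t(x,\cdot)-P^t(y,\cdot)}$.

\begin{proposition}\label{prop:iff}
The semigroup $(P^t)$ is hyper-$V$ uniformly ergodic if and only if \eqref{eq:drift} and \eqref{eq:overlap} hold for some $\ell,m,K,r,\alpha$. In that case, the infimum of $\lambda$ over all such choices is the true rate $\limsup_{t\to\infty}d_t^{1/t}$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} give sufficiency and show that the true rate is at most $\lambda$. Conversely, choose $\ell>0$ with $\sup_x\norm{P^\ell(x,\cdot)-\Pi}_{1+V}\le1/2$. Then \eqref{eq:drift} holds with $K=\Pi(V)+1/2$, and $d_m\le1/2$ for $m\ge\ell$. For such $m$, \eqref{eq:overlap} holds for every $r>1$ and every $\alpha\in(0,1-d_m)$. As $r\to\infty$, \eqref{eq:lambda} gives $\lambda\to(1-\alpha)^{1/m}$. Now let $\alpha\uparrow1-d_m$, and then let $m\to\infty$.
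\end{proof}

\section{Optimal hyper-$V$ uniform convergence bounds}\label{sec:optimal}

Fix $\T,\ell,m,K,r,\alpha$. Let $\mathcal F$ be the class of all $(\X,(P^t),V)$ that satisfy \eqref{eq:drift} and the minorization \eqref{eq:minor} for some $\nu$. We prove lower bounds over $\mathcal F$, so they also hold over the larger class defined by \eqref{eq:drift} and \eqref{eq:overlap}.

\begin{theorem}[Minimax bound and rate]\label{thm:minimax}
For every $t\in\T$,
\[
\sup_{\mathcal F}\,\sup_{x}\tv{P^t(x,\cdot)-\Pi}=\rho_t .
\]
Moreover, $\sup_{\mathcal F}\limsup_{t\to\infty}\big(\sup_x\tv{P^t(x,\cdot)-\Pi}\big)^{1/t}=\lambda$.
\end{theorem}

\begin{proof}
Only the lower bounds remain. We construct a process with an absorbing state $\partial$ and three phases: a long wait $\pL$ of duration $\ell$, a short wait $\pS$ of duration $k$, and an attempt $\pA$ of duration $m$. A state other than $\partial$ is a phase together with its remaining time $s\in\T$, which is positive and at most the duration. The remaining time decreases at unit speed. At the instant it would reach zero, the process is instead at $\partial$ or at the start of a new phase.

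Write $\delta_\pL,\delta_\pS,\delta_\pA$ for the point masses at the starts of the phases. After $\pL$ or $\pS$, the next state has law
\[
\eta=\gamma\,\delta_\pA+q\,\delta_\pS+a\,\delta_\pL .
\]
After $\pA$, it has law
\[
\alpha\,\delta_\partial+\frac b\gamma\,\eta+\frac{(\alpha\wedge\gamma)q}{\gamma}\,\delta_\pL .
\]
These are probability measures because $q+a=1-\gamma$ and $b+(\alpha\wedge\gamma)q=\gamma(1-\alpha)$. Every full phase lasts at least $k$, so this defines a Markov semigroup $(P^t)$. The measure $\delta_\partial$ is invariant.

Let $C_0$ consist of $\partial$ and the states of phase $\pA$. An attempt in progress ends by time $m$, so
\begin{equation}\label{eq:exminor}
P^m(x,\{\partial\})\ge\alpha\qquad\text{for all }x\in C_0.
\end{equation}
We claim that
\begin{equation}\label{eq:exdrift}
P^\ell(x,C_0)\ge\gamma\qquad\text{for all }x.
\end{equation}
Put $p(s)=\eta P^s(C_0)$. We first show that $p(s)=\gamma$ for $0\le s<\ell$. If $s<k$, no phase has ended, so $p(s)=\gamma$. If $k\le s<\ell$, then $k=m$, and any long wait begun at or after time $0$ is still in progress at time $s$. Conditioning on the first phase gives
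\[
p(s)=\gamma\Big[\alpha+\frac b\gamma\,p(s-m)\Big]+q\,p(s-m)=\alpha\gamma+(1-\alpha)p(s-m),
\]
and $p(s)=\gamma$ follows by induction.

Now let $x$ have remaining time $s$. If $x$ is in a wait, then $s\le\ell$ and $P^\ell(x,C_0)=p(\ell-s)=\gamma$. If $x$ is in an attempt and $s\le\ell$, then $P^\ell(x,C_0)=\alpha+(b/\gamma)p(\ell-s)=\alpha\vee\gamma$. If $x$ is in an attempt and $s>\ell$, or if $x=\partial$, then $P^\ell(x,C_0)=1$. This proves \eqref{eq:exdrift}.

Let $h(t)=1-\eta P^t(\{\partial\})$ for $t\in\T$, and let $h(t)=1$ for $t<0$. Then $h(t)=1$ for $t<m$. For $t\ge m$, conditioning on the first phase gives
\[
h(t)=q\,h(t-k)+a\,h(t-\ell)+b\,h(t-m)+(\alpha\wedge\gamma)q\,h(t-m-\ell).
\]
So $t\mapsto h(t-\ell)$ has the same initial values and recursion as $\rho_t$. If $x_0$ is the start of a long wait, then
\begin{equation}\label{eq:survival}
\tv{P^t(x_0,\cdot)-\delta_\partial}=1-P^t(x_0,\{\partial\})=h(t-\ell)=\rho_t\qquad\text{for all }t\in\T.
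\end{equation}

Finally, carry out this construction with $\gamma$ replaced by $\gamma'\in(\gamma,1)$. Put $V=0$ on $C_0$ and $V=K/(1-\gamma')>rK$ elsewhere. Then $\{V\le rK\}=C_0$, and \eqref{eq:exminor} and \eqref{eq:exdrift} show that the process belongs to $\mathcal F$. Both claims follow from \eqref{eq:survival} and Corollary~\ref{cor:rate} as $\gamma'\downarrow\gamma$.
\end{proof}

Absorbing states are used for lower bounds in \cite[Proposition~3.2]{BK}, and together with deterministic delays in \cite[Theorem~5]{QH}. The additional difficulty here arises when $\ell>m$. Several attempts then fit into one drift lag, and the drift condition must hold from every intermediate state. The two kinds of wait are balanced so that the mass in $C_0$ stays exactly $\gamma$ throughout that lag, whether or not $m$ divides $\ell$.

For the weighted norms we work in discrete time and add a clock to this process. Fix an integer $t\ge0$, and choose $\alpha'\in[\alpha,1]$, $\gamma'\in(\gamma,1)$ and $R$ with $rK<R<K/(1-\gamma')$. Let $\rho'$ be defined by \eqref{eq:rho} with parameters $(\alpha',\gamma')$. The \emph{clocked chain} $Q$ has states $\partial$ and $(x,j)$, where $x\ne\partial$ is a state of the process above and $0\le j\le t$. The first coordinate moves as above with parameters $(\alpha',\gamma')$. The clock $j$ increases by one at each step until absorption, and states with clock $t$ move to $\partial$. Put $V(x,j)=R$ if $x$ is in a wait and $j<t$, and $V=0$ otherwise. With $x_*=(x_0,0)$, equations \eqref{eq:exminor}--\eqref{eq:survival} give
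\begin{equation}\label{eq:clock}
\begin{gathered}
Q^\ell V\le R(1-\gamma')<K,\qquad Q^m(\cdot,\{\partial\})\ge\alpha'\ \text{ on }\{V\le rK\},\\
Q^j(x_*,\{\partial\})=1-\rho'_j\quad\text{for }0\le j\le t.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:affine}
Let time be discrete, $\alpha<1$, $t\ge\ell$ and $c_0,c_1\ge0$. Then
\[
\sup_{\mathcal F}\,\sup_x\norm{P^t(x,\cdot)-\Pi}_{c_0+c_1V}=2(c_0\rho_t+c_1K\rho_{t-\ell}).
\]
\end{proposition}

\begin{proof}
The upper bound is \eqref{eq:wbound}. For the lower bound, take the clocked chain with $\alpha'>\alpha$. Fix $K'\in(0,K)$ and a small $\e>0$. Extend $Q$ by two deterministic paths $z_1^\pm\to\dots\to z_\ell^\pm\to\partial$. Put $V(z_i^\pm)=R$ for $i<\ell$ and $V(z_\ell^\pm)=K'/\e>rK$. Let $Q_\e$ jump with probability $\e$ from each state with clock $t-\ell$ to $z_1^+$, and with probability $\e$ from $\partial$ to $z_1^-$. Otherwise $Q_\e$ follows $Q$.

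The chain can be at $z_\ell^\pm$ at time $\ell$ only if its first step is one of these jumps. At the states where such a jump is possible, $Q^\ell V=0$. Hence, for small $\e$,
\[
Q_\e^\ell V\le\max\{K',R(1-\gamma')\}+\ell\e R\le K .
\]
Also $Q_\e^m(\cdot,\{\partial\})\ge(1-\e)^m\alpha'\ge\alpha$ on $\{V\le rK\}$ for small $\e$. So $Q_\e$ belongs to $\mathcal F$.

Its invariant law $\Pi_\e$ gives mass $1/(1+\ell\e)$ to $\partial$ and mass $\e/(1+\ell\e)$ to each $z_i^-$. On the other hand,
\[
Q_\e^t(x_*,\{z_\ell^+\})=\e\rho'_{t-\ell},\qquad Q_\e^t(x_*,\{z_\ell^-\})\le\e(1-\rho'_{t-\ell}).
\]
These two states alone give $\liminf_{\e\to0}\norm{Q_\e^t(x_*,\cdot)-\Pi_\e}_V\ge2K'\rho'_{t-\ell}$. The total variation distance tends to $\rho'_t$. Since $\norm{\cdot}_{c_0+c_1V}=2c_0\tv{\cdot}+c_1\norm{\cdot}_V$, the result follows as $(K',\alpha',\gamma')\to(K,\alpha,\gamma)$.
\end{proof}

When $\ell\le m$, every concave weight can be handled exactly, by replacing the supporting line in \eqref{eq:jensen} with a chord.

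\begin{proposition}\label{prop:concave}
In the setting of Theorem~\ref{thm:main}, let $\ell\le m$ and $\alpha<1$. Let $c_0+c_1v$ be the affine function that agrees with $c$ at $K$ and at $K/(1-\alpha)$. Then for $t\ge\ell$,
\begin{equation}\label{eq:chord}
\norm{\mu P^t-\mu'P^t}_{c(V)}\le2(c_0\rho_t+c_1K\rho_{t-\ell}).
\end{equation}
In discrete time, the right side equals $\sup_{\mathcal F}\sup_{x,y}\norm{P^t(x,\cdot)-P^t(y,\cdot)}_{c(V)}$.
\end{proposition}

\begin{proof}
For $t\ge\ell$, define $f(t)$ and $g(t)$ as in the case $\ell\le m$ of Theorem~\ref{thm:main}, with $\frac12\norm{\sigma P^t}_{c(V)}$ in place of $\tv{\sigma P^t}$. By \eqref{eq:jensen}, we have $g\le f\le c(K)$, and $g(t)\le(1-\alpha)c(K/(1-\alpha))$ for $t\ge m$. The derivation of \eqref{eq:system} applies unchanged for $t\ge\ell$. With $F,G$ as in that proof, the functions
\[
\tilde F(t)=c_0F(t)+c_1KF(t-\ell),\qquad\tilde G(t)=c_0G(t)+c_1KG(t-\ell)
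\]
satisfy \eqref{eq:system} with equality for $t\ge\ell$. We have $\tilde F=c(K)$ on $[\ell,2\ell)$ and $\tilde G=c(K)$ on $[\ell,m)$. On $[m,m+\ell)$ we have $G(t)=1-\alpha$ and $G(t-\ell)=1$, so $\tilde G=(1-\alpha)c(K/(1-\alpha))$ there. Induction now gives $f\le\tilde F$ and $g\le\tilde G$, which proves \eqref{eq:chord}.

For the lower bound, take the clocked chain with $\alpha'=\alpha$. Given the state at clock $t-\ell$, let $\theta$ be the conditional probability of reaching clock $t$. Since $m\ge\ell$, only an attempt already in progress can end in this interval, so $\theta\in\{1,1-\alpha\}$. Enlarge the states with later clocks so that they record $\theta$, and redefine $V=K/\theta$ at clock $t$. Then $Q^\ell V=K$ at clock $t-\ell$, and $Q^\ell V$ is unchanged elsewhere. The minorization still holds.

Take two copies of this chain that share only the state $\partial$. The resulting chain belongs to $\mathcal F$. At time $t$, the $c(V)$-distance between the laws started from the two copies of $x_*$ is
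\[
2\,\E_{x_*}[c(V(X_t));X_t\ne\partial]=2\,\E_{x_*}[c_0+c_1V(X_t);X_t\ne\partial]=2(c_0\rho'_t+c_1K\rho'_{t-\ell}).
\]
Let $\gamma'\downarrow\gamma$.
\end{proof}

For $\ell=m=1$, the bound $2c(K)\rho_{t-1}$ of \cite{BK} exceeds \eqref{eq:chord} by $2c_0(\rho_{t-1}-\rho_t)$. This is positive for all $t\ge2$, unless $c(v)$ is proportional to $v$ on $[0,K/(1-\alpha)]$. The weighted bounds also transfer to Wasserstein distances as in \cite[Corollary~3.3]{BK}. If $(\X,d)$ is complete and separable and $d(\cdot,o)\le c(V)$ for some point $o$, then Kantorovich--Rubinstein duality bounds $W_d$ by $\norm{\cdot}_{c(V)}$.

\section{Examples}\label{sec:examples}

The following two models show how unequal lags arise. In both, $V(x)=|x|^2$ on $\R^n$, and $\Phi$ is the standard normal distribution function.

\subsection{A feed-forward autoregression with bounded feedback}

Let $X_{t+1}=NX_t+\psi(X_t)+\xi_{t+1}$. Here $N$ is a matrix with $N^\ell=0$, the function $\psi$ is measurable with $|\psi|\le H$, and the $\xi_t$ are independent standard normal vectors.

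\begin{proposition}
For every $r>1$, Theorem~\ref{thm:main} applies with drift lag $\ell$, with $m=1$, and with
\[
\sqrt K=(H+\sqrt n)\sum_{j=0}^{\ell-1}\norm{N^j},\qquad\alpha=2\Phi\big(-\norm{N}\sqrt{rK}-H\big).
\]
If $N^2\ne0$, the conditions with $\ell=m=1$ fail for every drift function.
\end{proposition}

\begin{proof}
We have $X_\ell=\sum_{j<\ell}N^j[\psi(X_{\ell-1-j})+\xi_{\ell-j}]$, so Minkowski's inequality gives \eqref{eq:drift}. For $x,y\in C$, the one-step laws are normal with identity covariance, and their means are at most $\Delta=2\norm{N}\sqrt{rK}+2H$ apart. Their total variation distance is therefore at most $1-2\Phi(-\Delta/2)$.

Finally, $X_2-N^2X_0$ is bounded in $L^2$ uniformly in the initial state. So $d_2=1$ if $N^2\ne0$, whereas the single-step conditions would imply $d_2<1$.
\end{proof}

\subsection{Diffusions with superlinear drift}

Let $dX_t=u(X_t)\,dt+dB_t$ with $u$ locally Lipschitz. Assume that, for some $\kappa,M,\Lambda>0$ and all $x,y$,
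\[
2\langle x,u(x)\rangle+n\le\kappa(M^2-|x|^4),\qquad\langle x-y,u(x)-u(y)\rangle\le\Lambda|x-y|^2 .
\]
This covers Langevin diffusions whose potential is $|x|^4$ plus a function with Lipschitz gradient.

\begin{proposition}
For all $\ell,m>0$ and $r>1$, Theorem~\ref{thm:main} applies with
\[
K=M+\frac1{\kappa\ell},\qquad\alpha=2\Phi\left(-\sqrt{\frac{2\Lambda rK}{1-e^{-2\Lambda m}}}\right).
\]
\end{proposition}

\begin{proof}
The first assumption rules out explosion. Let $\phi(t)=M+1/(\kappa(t+\e))$, with $\e>0$ so small that $|X_0|^2\le\phi(0)$. Then $\phi'\ge\kappa(M^2-\phi^2)$. By It\^o's formula, $Z_t=|X_t|^2-\phi(t)$ has drift at most $\kappa(\phi^2-|X_t|^4)\le-2\kappa\phi Z_t$. So $Z_t\exp(2\kappa\int_0^t\phi)$ is a local supermartingale that is bounded below on bounded time intervals. Hence $\E Z_\ell\le0$, which gives \eqref{eq:drift}.

Couple two solutions started at $x,y\in C$ by reflection \cite{LR}. Until they meet, their distance $D_t$ satisfies $dD_t\le\Lambda D_t\,dt+2\,dW_t$ for a scalar Brownian motion $W$. Thus
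\[
e^{-\Lambda t}D_t\le2\sqrt{rK}+2\int_0^te^{-\Lambda s}\,dW_s .
\]
The last term is a deterministically time-changed Brownian motion with variance $2(1-e^{-2\Lambda m})/\Lambda$ at time $m$. By the reflection principle, the right side reaches zero by time $m$ with probability $\alpha$. The coupling inequality gives \eqref{eq:overlap}.
\end{proof}

The constant $K$ approaches its limit on the scale $\ell\approx1/(\kappa M)$, and $1-e^{-2\Lambda m}$ does so on the scale $m\approx1/\Lambda$. Theorem~\ref{thm:main} allows each lag to be chosen on its own scale.

\section{Optimality for data augmentation Gibbs samplers}\label{sec:gibbs}

The main applications in \cite{BK} are marginal chains of two-variable Gibbs samplers. Those chains are irreducible and reversible with nonnegative spectrum, whereas our extremal process has an absorbing state. At any fixed time, this extra structure does not allow a better bound.

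\begin{theorem}
Let time be discrete and $\alpha<1$. Let $\mathcal G\subset\mathcal F$ consist of the irreducible marginal chains of two-variable Gibbs samplers on finite spaces. Then for every $t\ge0$,
\[
\sup_{\mathcal G}\,\sup_x\tv{P^t(x,\cdot)-\Pi}=\rho_t .
\]
\end{theorem}

\begin{proof}
Take the clocked chain $Q$ with $\alpha'>\alpha$. Number its states $1,\dots,n$ in order of increasing clock, with $n=\partial$. Then $Q(i,j)=0$ for $j\le i<n$. For $i<j$ and small $\e>0$, put
\[
P_\e(i,j)=(1-\e)Q(i,j),\qquad P_\e(j,i)=\e^{4(j-i)}P_\e(i,j).
\]
Choose the diagonal so that the rows sum to one; then $P_\e(i,i)\ge\e-n\e^4$. This chain is reversible with respect to $\pi_i\propto\e^{-4i}$. It is irreducible, because every state leads to $n$ and every transition can be reversed.

As $\e\to0$, we have $P_\e\to Q$ and $\pi\to\delta_\partial$. By \eqref{eq:clock} and $\alpha'>\alpha$, the chain $P_\e$ belongs to $\mathcal F$ for small $\e$, and $\tv{P_\e^t(x_*,\cdot)-\pi}\to\rho_t'$.

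It remains to represent $P_\e$ as a Gibbs sampler. The symmetric matrix $S_{ij}=\sqrt{\pi_i/\pi_j}\,P_\e(i,j)$ has off-diagonal entries in $[0,\e^2]$, so it is diagonally dominant for small $\e$. We use the standard factorization of such matrices \cite{Kay}:
\[
S=\sum_{i<j}S_{ij}(e_i+e_j)(e_i+e_j)^\top+\sum_i\Big(S_{ii}-\sum_{j\ne i}S_{ij}\Big)e_ie_i^\top .
\]
It shows that $\pi_iP_\e(i,j)=\sqrt{\pi_i}\,S_{ij}\sqrt{\pi_j}=\sum_\omega v_\omega(i)v_\omega(j)$ for finitely many nonzero vectors $v_\omega\ge0$.

Define $J(i,\omega)=v_\omega(i)\norm{v_\omega}_1$. Its marginals are $\pi_i$ and $\norm{v_\omega}_1^2$, so $J$ is a probability law. Its conditionals satisfy
\[
\sum_\omega J(\omega\mid i)J(j\mid\omega)=\frac1{\pi_i}\sum_\omega v_\omega(i)v_\omega(j)=P_\e(i,j).
\]
Hence $P_\e\in\mathcal G$. Let $\e\to0$, and then let $(\alpha',\gamma')\to(\alpha,\gamma)$. The upper bound is \eqref{eq:tvbound}.
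\end{proof}

\section{Summary and future directions}\label{sec:summary}

A uniform drift condition at one lag and a local overlap condition at another characterize hyper-$V$ uniform ergodicity. The recursion \eqref{eq:rho} gives the exact worst-case total variation distance under these conditions, and \eqref{eq:lambda} gives the exact worst-case rate. In discrete time with $\alpha<1$, the exact worst-case distance in the $(1+V)$-norm is $2(\rho_t+K\rho_{t-\ell})$ for $t\ge\ell$.

Three questions remain. First, for non-affine $c$ we have the optimal constant only when $\ell\le m$, and only for the distance between two initializations. Second, the samplers in Section~\ref{sec:gibbs} depend on $t$, so they do not determine the worst asymptotic rate among irreducible reversible chains with two lags. Third, the diffusion example satisfies the conditions at all lags at once, and it would be useful to know the best bound implied by such a family.

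\end{document}
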